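\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}

\title{Asynchronous semi-anonymous dynamics over networks with explosive neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean-field equation of asynchronous semi-anonymous dynamics (ASD) on the directed configuration model is known to hold when the nodes that influence a typical node form a small tree. For power-law out-degrees of exponent $\beta<2$, measured at the head of a random edge, the limiting tree explodes in finite time. We ask what remains of the equation in this regime.

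We prove that, for every degree sequence, every update rule and every initial configuration independent of the wiring, the integral form of the equation holds on bounded time intervals with expected error $O(\sigma\log^5 l)$. Here $l$ is the number of edges and $\sigma$ is the Euclidean norm of the normalized in-degrees. When this error vanishes and the out-degree law converges, we determine, for networks with one class of nodes, exactly when positive initial fractions determine the limit for every rule. The criterion is the non-explosion condition for branching processes with each degree $k$ replaced by $\sqrt k$. For power laws it reads $\beta\ge3/2$. For $1<\beta<3/2$, if the power law extends to polynomially large degrees and $\sigma$ is polynomially small, the majority rule started from fair coin flips has a random limit: it follows one of two opposite solutions, chosen at time zero by the in-degree-weighted vote.
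\end{abstract}

\section{Introduction}

In many models of opinion formation and strategic interaction, agents revise their state at random times by looking at a fixed set of neighbors. The usual macroscopic description is an ordinary differential equation (ODE), obtained by treating those neighbors as a fresh sample from the population at each revision. On a fixed network they are not a fresh sample, and the equation needs a proof.

Ravazzi, Como, Garetto, Leonardi and Tarable \cite{RCGLT} gave such a proof for asynchronous semi-anonymous dynamics (ASD) on directed configuration models, extending the analysis of threshold models in \cite{RCF}. They explore backward in time the \emph{relevant neighborhood} of a node, that is, the set of nodes that can have affected it, and couple it with a branching process. For power-law networks they assume that the out-degree at the head of a random edge has exponent $\beta>2$, and they restrict the largest degrees.

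For $\beta<2$ the branching process explodes in finite time, so this coupling is not available. The case is of practical interest: the social network simulated in \cite{RCGLT} has a reported degree exponent of about $1.7$. In this paper we ask whether the ODE still describes the system after its relevant neighborhoods have exploded. It does, and the first obstruction appears at $\beta=3/2$. Below that value the fractions still solve the ODE, but the ODE may have several solutions, and the network can select one at random.

One line of related work derives limits of particle systems from local convergence of the graph \cite{LRW,GR}. The theorem of Ganguly and Ramanan \cite{GR} covers very general jump processes on Galton--Watson limits with finite mean offspring, and they show that well-posedness can fail outside their class of graphs. Another line gives error bounds for weak interactions, which vanish as the degrees diverge \cite{KR}. Neither covers arbitrary rules in the explosive regime.

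In the physics literature, Zhou and Lipowsky \cite{ZL} found by a mean-field calculation that majority dynamics on scale-free networks changes behavior at degree exponent $5/2$. After size-biasing, this is our $\beta=3/2$, so the value itself is not new. Their mean-field step is heuristic, and simulations on undirected networks disagree with the predicted ordering time from symmetric initial conditions \cite{CP}. Our results concern directed networks. The selection of two extremal solutions that we prove for them is analogous to the Peano phenomenon for small-noise diffusions \cite{BB}.

\subsection{Overview of main results}

In Section \ref{sec:bound} we bound the error in the integral form of the ODE, for arbitrary degrees and rules (Theorem \ref{thm:main}). The initial configuration must not depend on the wiring. The constants do not involve the degrees, and at fixed time the rate is optimal up to a logarithmic factor. The proof uses no tree. We observe the trajectory and regard the network as unknown. Each update reveals one symbol about the neighbors of one node, and we show that this information cannot be turned into a macroscopic bias.

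In Section \ref{sec:heavy} we pass to the limit for one class of nodes, assuming that the out-degree law converges and that the in-degrees are sufficiently spread out. Theorem \ref{thm:dich} gives the necessary and sufficient condition under which positive initial fractions determine the limit for every rule. Theorem \ref{thm:maj} identifies the random limit of the majority rule below the threshold, under polynomial bounds on the degrees. Proposition \ref{prop:holder} shows that below the threshold the mean-field vector field has, in general, only H\"older regularity.

The proof of Theorem \ref{thm:main} borrows several ideas. Averaging over asymmetric disorder goes back to \cite{BG}, and Arnese and Hu \cite{AH} used filtering to obtain rates for Langevin dynamics with random couplings. Sequential covers and their chaining are from \cite{RST}, and the encoding of a predictor by its correction times is from \cite{BPS}. We also use the log-determinant potential familiar from online regression, and the argument by which maximal correlation tensorizes \cite{W}. Permanents are used to compare sampling with and without replacement in \cite{HN}. The main new ingredient is a cover whose size depends on the degrees only through the logarithm of the number of edges (Lemma \ref{lem:cover}).

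\subsection{General notation}

The state set $\X$ is finite, $S=|\X|\ge2$, and $\mathcal P$ is the simplex of probability vectors on $\X$. We write $\delta_y$ for the point mass at $y$, $\|\cdot\|$ for the maximum norm and $\|\cdot\|_2$ for the Euclidean norm. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Positive constants $c,C$ may change from line to line. In Section \ref{sec:bound} and Appendix \ref{app:A} they depend only on the numbers of states and labels.

\section{Asynchronous semi-anonymous dynamics}

\subsection{Mathematical model}

We use the labeled configuration model of \cite{RCGLT}. Each of the $n$ nodes in $\V$ has a label in a finite set and prescribed numbers of incoming and outgoing stubs. The \emph{class} $\alpha$ of a stub is the ordered pair of labels that its edge will join. Class $\alpha$ has a set $\Omega_\alpha$ of $l_\alpha$ in-stubs, and equally many out-stubs. Empty classes are discarded. Independently in each class, out-stubs are matched to in-stubs by a uniform bijection $\pi$. Loops and multiple edges are kept. We put
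\[
l=\sum_\alpha l_\alpha,\qquad L=\log(l+2).
\]
Let $O_v$ be the set of out-stubs of $v$, and $k_v=|O_v|$. An out-stub $e$ has class $\alpha(e)$, and its head $\tau(e)$ is the node that owns $\pi(e)$.

Node $v$ has state $Z_v(t)\in\X$ and an independent Poisson clock of rate one. When the clock rings, $v$ draws a new state from
\[
\Theta_v\big((Z_{\tau(e)}(t^-))_{e\in O_v}\big),\qquad \Theta_v:\X^{O_v}\to\mathcal P .
\]
In an ASD, $\Theta_v$ depends only on the label of $v$ and on the number of out-neighbors with each label and state. Section \ref{sec:bound} allows arbitrary kernels $\Theta_v$. Throughout, the kernels are deterministic and $Z(0)$ is independent of the matching and the clocks.

\subsection{Mean-field equation}

Let $\zeta^\alpha(t)\in\mathcal P$ be the law of the state of the owner of a uniform element of $\Omega_\alpha$. For a function $f$ on $\X^{O_v}$, let $f[\zeta]$ be its expectation when the coordinates are independent and coordinate $e$ has law $\zeta^{\alpha(e)}$. For deterministic weights $w\in\R_+^{\V}$, define $X^w(t)=\sum_vw_v\delta_{Z_v(t)}$ and
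\begin{equation}\label{eq:res}
R^w(t)=X^w(t)-X^w(0)-\int_0^t\Big(\sum_vw_v\Theta_v[\zeta(s)]-X^w(s)\Big)\dd s .
\end{equation}
Taking $w_v$ to be the fraction of $\Omega_\alpha$ owned by $v$ gives $X^w=\zeta^\alpha$. Taking uniform weights on a label gives the state fractions within that label. For these choices, the equations $R^w=0$ are the ODEs of \cite[Proposition 1]{RCGLT}.

\section{Bounds for arbitrary degree sequences}\label{sec:bound}

The next result says that, summed over any fixed set of nodes, the actual neighbors behave like fresh samples. Its proof is postponed to Appendix \ref{app:A}. Expectations are over both the network and the dynamics.

\begin{proposition}\label{prop:fresh}
For every deterministic $U\subseteq\V$, all functions $f_v:\X^{O_v}\to[0,1]$ and every $t\ge0$,
\[
\E\Big|\sum_{v\in U}\Big(f_v\big((Z_{\tau(e)}(t))_{e\in O_v}\big)-f_v[\zeta(t)]\Big)\Big|\le C\e^{Ct}L^4\sqrt{|U|}.
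\]
\end{proposition}

\begin{theorem}[Mean-field equation for arbitrary degrees]\label{thm:main}
There is a constant $C$, depending only on the numbers of states and labels, such that for every degree sequence, all kernels $\Theta_v$, every $w\in\R_+^\V$ and every $t\ge0$,
\[
\E\sup_{s\le t}\|R^w(s)\|\le C\|w\|_2\big(\sqrt t+t\,\e^{Ct}L^5\big).
\]
\end{theorem}

\begin{proof}
Put $\xi_v(s)=\Theta_v((Z_{\tau(e)}(s))_{e\in O_v})-\Theta_v[\zeta(s)]$. Given the network and $Z(0)$, the process $R^w(t)-\int_0^t\sum_vw_v\xi_v(s)\dd s$ is a martingale. Each coordinate has expected quadratic variation at most $t\|w\|_2^2$, so Doob's inequality gives the first term.

Nodes with $k_v=0$ have $\xi_v=0$. Number the other $N\le l$ nodes so that $w_1\ge\dots\ge w_N$, and put $w_{N+1}=0$. Summation by parts and Proposition \ref{prop:fresh} give
\[
\E\Big\|\sum_vw_v\xi_v(s)\Big\|\le C\e^{Cs}L^4\sum_{j=1}^N(w_j-w_{j+1})\sqrt j\le C\e^{Cs}L^4\sum_{j=1}^N\frac{w_j}{\sqrt j}.
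\]
The last sum is at most $\|w\|_2\sqrt{1+\log l}$. Integrating over $s$ completes the proof.
\end{proof}

\begin{remark}
If each update picks a uniform state and $w_v=1/n$, then $R^w(1)$ has order $n^{-1/2}=\|w\|_2$. Hence, at fixed time, only the logarithmic factor can be improved.
\end{remark}

\section{Asymptotic behavior with heavy-tailed degrees}\label{sec:heavy}

We now consider a sequence of networks with one label, and a fixed semi-anonymous rule $\Theta:\mathbb Z_+^\X\to\mathcal P$, applied to the vector of neighbor counts. Let $d_v$ be the in-degree of $v$, and set
\[
w_v=\frac{d_v}{l},\qquad \sigma_n=\|w\|_2,\qquad q^{(n)}_k=\sum_{v:\,k_v=k}w_v,\qquad \zeta_n(t)=X^w(t).
\]
Thus $q^{(n)}$ is the law of the out-degree at the head of a uniform edge.

\begin{assumption}\label{ass}
The laws $q^{(n)}$ converge pointwise to a probability law $q$ on $\mathbb Z_+$, and $\sigma_nL^5\to0$.
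\end{assumption}

Let $\varphi_k(\zeta)$ be the mean of $\Theta$ under the multinomial law with parameters $k$ and $\zeta$. Put $\phi^{(n)}=\sum_kq_k^{(n)}\varphi_k$ and $\phi=\sum_kq_k\varphi_k$. The limiting equation is
\begin{equation}\label{eq:ode}
\dot\zeta=\phi(\zeta)-\zeta .
\end{equation}
Convergence of trajectories will mean uniform convergence on bounded time intervals.

\begin{proposition}\label{prop:limit}
Under Assumption \ref{ass}, every subsequence of $(\zeta_n)$ has a further subsequence that converges in distribution, and every such limit almost surely solves \eqref{eq:ode}.
\end{proposition}

\begin{proof}
By Theorem \ref{thm:main}, $R^w\to0$ in probability. By \eqref{eq:res}, $\zeta_n-R^w$ is $1$-Lipschitz in time, which gives tightness. Since $q^{(n)}\to q$ in total variation, $\phi^{(n)}$ converges uniformly to the continuous function $\phi$. We can therefore pass to the limit in \eqref{eq:res}.
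\end{proof}

\begin{remark}[Relation to \cite{RCGLT}]
When $l\asymp n$, the quantity written $\Theta(n^\delta)$ in \cite[Assumption 1]{RCGLT} is $l\sigma_n^2$. That assumption asks for $\delta<1/2$, $\beta>2$ and a cutoff on the out-degrees. Assumption \ref{ass} allows any $\delta<1$ and any tail of $q$, with no cutoff. If $\sum_kkq_k^{(n)}$ is bounded, the functions $\phi^{(n)}$ are uniformly Lipschitz on $\mathcal P$. Theorem \ref{thm:main} and Gronwall's inequality then bound the expected distance to the solution of $\dot\zeta=\phi^{(n)}(\zeta)-\zeta$ started at $\zeta_n(0)$ by $C\e^{Ct}\sigma_nL^5$. For $l\asymp n$ and $\delta<1$, this is polynomially small up to time $c\log n$. Finally, $\sigma_n\ge n^{-1/2}$, so Theorem \ref{thm:main} also controls the equation for the unweighted fractions.
\end{remark}

\subsection{The threshold for a deterministic limit}

Define $\omega(r)=\sum_kq_k\min\{1,r\sqrt k\}$, and consider the Osgood condition
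\begin{equation}\label{eq:O}
\int_0^1\frac{\dd r}{\omega(r)}=\infty .
\end{equation}
Since $1-(1-r)^k\asymp\min\{1,rk\}$, the classical non-explosion criterion for a Markov branching process with offspring law $q$ \cite[Chapter V]{H} is \eqref{eq:O} with $k$ in place of $\sqrt k$.

Our test case is the \emph{majority rule}: $\X=\{-1,1\}$, and a node adopts the majority state of its out-neighbors, with fair tie-breaking. This is the BRCA model of \cite{RCGLT} with only coordinating agents. In terms of the mean $x$ of $\zeta$, equation \eqref{eq:ode} becomes
\begin{equation}\label{eq:majode}
\dot x=b(x)-x,\qquad b=\sum_kq_kb_k ,
\end{equation}
where $b_k(x)$ is the expected sign of a sum of $k$ independent signs of mean $x$. We have $b_0=0$, $b_{2j+2}=b_{2j+1}$ and
\[
\frac{\dd b_{2j+1}}{\dd x}=(2j+1)\binom{2j}{j}4^{-j}(1-x^2)^j .
\]
This derivative is at least $c\sqrt k$ for $k\in\{2j+1,2j+2\}$ and $|x|\le k^{-1/2}$. Thus $b_k$ is odd, nondecreasing and concave on $[0,1]$, and
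\begin{equation}\label{eq:bk}
b_k(x)\ge c\min\{1,x\sqrt k\},\qquad 0\le x\le1 .
\end{equation}

Suppose that \eqref{eq:O} fails. The nonincreasing function $\omega(r)/r$ then tends to infinity as $r\downarrow0$, so $b(x)-x\ge c\,\omega(x)$ for small $x>0$. Also, $b$ is locally Lipschitz on $(0,1]$. Consequently \eqref{eq:majode} has exactly one solution $x^+$ with $x^+(0)=0$ and $x^+(t)>0$ for $t>0$. For small $t$ it is given by
\[
t=\int_0^{x^+(t)}\frac{\dd r}{b(r)-r}.
\]
The solution from a small $x_0>0$ is unique and is a time shift of $x^+$. It converges to $x^+$ as $x_0\downarrow0$.

We write $x_n(t)=\sum_vw_vZ_v(t)$ for the mean of $\zeta_n(t)$.

\begin{theorem}[Exact criterion]\label{thm:dich}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(a)] Suppose that \eqref{eq:O} holds, and that $\zeta_n(0)\to\zeta_0$ in probability, where $\zeta_0$ is deterministic with all coordinates positive. For every rule, \eqref{eq:ode} has a unique solution from $\zeta_0$, and $\zeta_n$ converges to it in probability.

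If also $\sup_n\sum_k\sqrt k\,q_k^{(n)}<\infty$, then on bounded intervals $\zeta_n$ is within $O_\Pp(\sigma_nL^5)$ of the solution of $\dot\zeta=\phi^{(n)}(\zeta)-\zeta$ started at $\zeta_n(0)$.
\item[(b)] Suppose that \eqref{eq:O} fails. For the majority rule there are two deterministic sequences of initial configurations, both with $\zeta_n(0)\to(\frac12,\frac12)$, for which $x_n$ converges in probability to $x^+$ and to $-x^+$, respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The Hellinger bound for product measures shows that the total variation distance between $\zeta^{\otimes k}$ and $\tilde\zeta^{\otimes k}$ is at most $\sqrt k\,\|\zeta^{1/2}-\tilde\zeta^{1/2}\|_2$. If all coordinates of $\zeta$ and $\tilde\zeta$ are at least $a>0$, it follows that
\begin{equation}\label{eq:mod}
\|\varphi_k(\zeta)-\varphi_k(\tilde\zeta)\|\le C_a\min\{1,\sqrt k\,\|\zeta-\tilde\zeta\|\}.
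\end{equation}
Every solution satisfies $\zeta(t)\ge\e^{-t}\zeta_0$ coordinatewise, so \eqref{eq:mod} applies on bounded intervals. If $q_0=1$, the equation is linear. Otherwise $r\le C\omega(r)$ on $[0,1]$, and the vector field has modulus of continuity $C\omega$ on the region visited. Osgood's uniqueness theorem and Proposition \ref{prop:limit} give the convergence.

For the rate, both trajectories stay away from the boundary with probability tending to one. There $\phi^{(n)}$ is uniformly Lipschitz by \eqref{eq:mod}. Apply Theorem \ref{thm:main} and Gronwall's inequality.

(b) Fix a small $x_0>0$. Since $\max_vw_v\le\sigma_n\to0$, we can choose configurations with $x_n(0)\to x_0$. By Proposition \ref{prop:limit}, $x_n$ converges to the solution from $x_0$. A diagonal choice with $x_0\downarrow0$ gives the first sequence. Reversing all signs gives the second.
\end{proof}

\begin{corollary}
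Suppose that $\sum_{j\ge k}q_j\asymp k^{1-\beta}$ with $\beta>1$. Then \eqref{eq:O} holds if and only if $\beta\ge3/2$.
\end{corollary}

\begin{proof}
As $r\downarrow0$, we have $\omega(r)\asymp r+\int_r^1(u/r)^{2-2\beta}\dd u$. This has order $r$ for $\beta>3/2$, order $r\log(1/r)$ for $\beta=3/2$, and order $r^{2\beta-2}$ for $\beta<3/2$.
\end{proof}

\begin{remark}[Explosion is visible in individual states]
Let $\X=\{0,1\}$, and let each node adopt the sum of its neighbors' states modulo two. The difference modulo two of two copies, run with the same network and clocks, follows the same rule. Its equation is
\[
\dot u=\tfrac12\sum_kq_k\big(1-(1-2u)^k\big)-u .
\]
For the tails in the corollary with $1<\beta<2$, the right side is smooth on $(0,1)$ and has order $u^{\beta-1}$ near zero. The argument for part (b) then gives initial perturbations of vanishing weight that reach positive weight at every positive time. So for $3/2\le\beta<2$ the fractions can be predictable while individual states are not. The example also shows that positivity of $\zeta_0$ cannot be dropped from part (a).
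\end{remark}

\subsection{The majority rule below the threshold}

The initial configurations in Theorem \ref{thm:dich}(b) were chosen for the purpose. The next theorem shows that the same two solutions arise from the natural unbiased start. In particular, the constant solution $x=0$ is not selected. The proof is in Appendix \ref{app:B}.

\begin{theorem}[Symmetry breaking at time zero]\label{thm:maj}
Let Assumption \ref{ass} hold. Suppose that, for some $\beta\in(1,3/2)$, $\kappa\in(0,1)$, $c>0$ and all large $n$,
\[
l\le n^{1/\kappa},\qquad \sigma_n\le n^{-\kappa},\qquad \sum_{j\ge k}q^{(n)}_j\ge ck^{1-\beta}\quad\text{for }1\le k\le n^\kappa .
\]
Run the majority rule from independent uniform signs. Then $\Pp(x_n(0)=0)\to0$ and, for every $T$,
\[
\sup_{t\le T}\big|x_n(t)-\operatorname{sgn}(x_n(0))\,x^+(t)\big|\longrightarrow0\quad\text{in probability}.
\]
Hence the limit law of $x_n$ gives probability $1/2$ to each of $x^+$ and $-x^+$.
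\end{theorem}

\begin{example}
Let $1<\beta<2$ and $d_v=k_v=\lfloor(n/v)^{1/\beta}\rfloor$ for $v=1,\dots,n$. The network is sparse, with $l\asymp n$, and has degree exponent $\beta+1$. Moreover, $\sigma_n\asymp n^{1/\beta-1}$ and $\sum_{j\ge k}q_j^{(n)}\asymp k^{1-\beta}$ for $k\le n^{1/\beta}$, and Assumption \ref{ass} holds. Start the majority rule from independent uniform signs. For $\beta\ge3/2$, Theorem \ref{thm:dich} gives $x_n\to0$. For $\beta<3/2$, Theorem \ref{thm:maj} gives a random, nonzero limit at every positive time.
\end{example}

\subsection{Regularity of the mean-field equation}

For power-law tails with $1<\beta<3/2$, inequality \eqref{eq:mod} shows that $\phi$ is locally H\"older with exponent $2\beta-2$ in the interior of $\mathcal P$. There is no further restriction on its local form.

\begin{proposition}\label{prop:holder}
Let $1<\beta<3/2$ and $q_0=0$. Suppose that $Q_j:=\sum_{2^j\le k<2^{j+1}}q_k\ge c2^{-j(\beta-1)}$ for all $j\ge j_0$. Let $g:\mathcal P\to\R^\X$ be H\"older with exponent $2\beta-2$, have coordinates summing to zero, and vanish near the boundary. For every sufficiently small $\varepsilon>0$ there is an ASD rule with $\phi(\zeta)-\zeta=\varepsilon g(\zeta)$.
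\end{proposition}

\begin{proof}
Consider a count vector $\xi$ with total $k\in[2^j,2^{j+1})$, where $j\ge j_0$. For $i\le j$, let $\xi^{(i)}$ be the frequency vector of $2^i$ neighbors sampled without replacement. Put
\[
h(\xi)=\E g(\xi^{(j)})-\E g(\xi^{(j-1)}),\qquad \Theta(\xi)=\frac\xi k+\frac{\varepsilon h(\xi)}{Q_j},
\]
omitting the second term of $h$ when $j=j_0$. For $1\le k<2^{j_0}$, put $\Theta(\xi)=\xi/k$.

Fix a state $y$ and let $p=\xi_y/k$. The variance of $\xi_y^{(i)}$ is at most $p2^{-i}$. H\"older continuity therefore gives $\|h(\xi)\|\le C2^{-j(\beta-1)}$. Choose $a>0$ such that $g$ vanishes when some coordinate is below $a$. If $p\le a/2$, Chebyshev's inequality gives $\|h(\xi)\|\le Cp2^{-j}$. Whether or not $p\le a/2$, we obtain $|h_y(\xi)|\le CpQ_j$. Hence $\Theta(\xi)\in\mathcal P$ for small $\varepsilon$.

When $\xi$ is multinomial, so are the subsamples. The sum defining $\phi$ therefore telescopes, and $\phi(\zeta)-\zeta$ is $\varepsilon$ times the limit of the Bernstein polynomials of $g$. This limit is $g(\zeta)$.
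\end{proof}

\section{Conclusions}

On directed configuration models with sufficiently spread-out in-degrees, the mean-field equation survives the explosion of the relevant neighborhoods. For one class of nodes and positive initial fractions, its predictive power for general rules is decided by condition \eqref{eq:O}. Below this threshold we have identified the selected solutions for the majority rule. We have not determined the selection law for general rules, nor whether the logarithmic factor in Theorem \ref{thm:main} is necessary.

\appendix
\section{Proof of Proposition \ref{prop:fresh}}\label{app:A}

Realize each random update by an independent uniform variable. Condition on these variables, on the clocks up to time $t$, and on $Z(0)=z^0$. This leaves a deterministic \emph{schedule} $(v_i,F_i)_{1\le i\le I}$ with $F_i:\X^{O_{v_i}}\to\X$. At step $i$, node $v_i$ takes the state
\[
y_i=F_i\big((z^{i-1}_{\tau(e)})_{e\in O_{v_i}}\big),
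\]
which produces the configuration $z^i$. We call $y_i$ the \emph{output} of step $i$. Let $m_v$ be the number of steps of node $v$. The schedule stays fixed until Section \ref{app:end}.

Put $T_v=\prod_{e\in O_v}\Omega_{\alpha(e)}$, with uniform measure $\mu_v$, and $\pi_v=(\pi(e))_{e\in O_v}\in T_v$. For a configuration $z$ and a function $f$ on $\X^{O_v}$, let $f^z$ be the function on $T_v$ that applies $f$ to the states in $z$ of the owners of the chosen in-stubs. The sum to be bounded is
\[
\Xi_U=\sum_{v\in U}\big(f_v^{z^I}(\pi_v)-\mu_v(f_v^{z^I})\big).
\]
Nodes with $k_v=0$ contribute zero, so we remove them from $U$. In particular, $|U|\le l$.

We write $\Pp$ for the configuration model. We first work under the law $\Q$ in which the $\pi_v$ are independent with laws $\mu_v$.

\subsection{Unveiling the outputs}

The outputs $y_1,\dots,y_i$ determine $z^0,\dots,z^i$, and hence the sets
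\[
E_v^i=\{\pi_v\in T_v:\ F_j^{z^{j-1}}(\pi_v)=y_j\text{ for all }j\le i\text{ with }v_j=v\}.
\]
By induction on $i$, a prescribed output sequence occurs exactly when $\pi_v\in E_v^i$ for every $v$. So under $\Q$, given $y_1,\dots,y_i$, the $\pi_v$ are independent and uniform on these sets.

At step $i$, the possible outputs split $E_{v_i}^{i-1}$ into sets $E^{i,y}$, $y\in\X$. Put
\[
P_i(y)=\mu_{v_i}(E^{i,y}),\qquad p_i(y)=\frac{P_i(y)}{\sum_{y'}P_i(y')},\qquad P_v=\mu_v(E_v^I).
\]
Then $p_i$ is the conditional law of $y_i$ given the earlier outputs. Values $y$ with $P_i(y)=0$ are ignored below.

\begin{lemma}\label{lem:post}
For deterministic numbers $\eta_v\ge0$,
\[
\E_\Q\prod_v\Big(1+\frac{\eta_v}{P_v}\Big)\le\prod_v\big(1+\eta_vS^{m_v}\big).
\]
\end{lemma}

\begin{proof}
The conditional mean of $1/P_i(y_i)$ is at most $S/\mu_{v_i}(E_{v_i}^{i-1})$. Let $m_v(i)$ count the steps of $v$ after step $i$. Only one factor of $\prod_v(1+\eta_vS^{m_v(i)}/\mu_v(E_v^i))$ changes at each step, so this product is a supermartingale.
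\end{proof}

\subsection{A sequential cover}

Fix a nonempty set $U$ with $m_v\le m$ for all $v\in U$. Put $N=|U|$, $D=S^m$ and $\mathcal J=\{i:v_i\in U\}$. For $i\in\mathcal J$ and a configuration $z$, let $g_i^z(y)$ be the mean of $f_{v_i}^z$ on $E^{i,y}$. An array $h=(h_i(y))_{i\in\mathcal J,\,y\in\X}$ is \emph{predictable} if $h_i(\cdot)$ is a function of $y_1,\dots,y_{i-1}$.

\begin{lemma}\label{lem:cover}
For each $\gamma\in(0,1)$ there is a deterministic family $\mathcal H_\gamma$ of predictable arrays with values in $[0,1]$ such that
\[
\log|\mathcal H_\gamma|\le CDL^2/\gamma^2
\]
and the following holds. For every possible output sequence and every configuration $z$, some $h\in\mathcal H_\gamma$ satisfies
\[
|h_i(y)-g_i^z(y)|\le\frac{2\gamma}{\sqrt{P_i(y)}}\qquad\text{for all }i\in\mathcal J\text{ and all }y .
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Fix the outputs and $z$. Give $\Omega_\alpha$ its uniform probability measure. Let $\iota_\alpha:\R^\X\to L^2(\Omega_\alpha)$ evaluate a function at the state in $z$ of the owner of an in-stub. Then
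\[
f_v^z=\Big(\bigotimes_{e\in O_v}\iota_{\alpha(e)}\Big)f_v ,
\]
and $G_\alpha=\iota_\alpha^*\iota_\alpha$ is a nonnegative diagonal matrix of trace one.

For $i\in\mathcal J$, partition $\Omega_\alpha$ according to the owner's states in the configurations $z^{j-1}$ with $j\le i$ and $v_j=v_i$. There are at most $D$ cells, indexed by sequences of states. Let $\K_{i,\alpha}$ be the span of their indicators. This space is determined by $y_1,\dots,y_{i-1}$, and the indicator of each $E^{i,y}$ belongs to $\bigotimes_{e\in O_{v_i}}\K_{i,\alpha(e)}$.

We maintain subspaces $\K_\alpha\subseteq L^2(\Omega_\alpha)$, initially zero, and process $\mathcal J$ in increasing order. At step $i$, let $\Pi_\alpha$ and $\Pi'_\alpha$ be the orthogonal projections onto $\K_\alpha$ and $\K_\alpha+\K_{i,\alpha}$. With $\epsilon=1/(Sl)$, define the positive semidefinite matrices
\[
A_\alpha=\iota_\alpha^*\Pi_\alpha\iota_\alpha,\qquad B_\alpha=\iota_\alpha^*(\Pi'_\alpha-\Pi_\alpha)\iota_\alpha,\qquad V_\alpha=G_\alpha-A_\alpha+\epsilon\,\mathrm{Id}.
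\]
Call the step \emph{quiet} if $B_\alpha\preceq\gamma^2V_\alpha$ for every $\alpha$. Otherwise call it \emph{active}, and replace every $\K_\alpha$ by $\K_\alpha+\K_{i,\alpha}$. Using the projections after this possible replacement, let $h_i(y)$ be the mean of $(\bigotimes_e\Pi_{\alpha(e)}\iota_{\alpha(e)})f_{v_i}$ on $E^{i,y}$, truncated to $[0,1]$.

\emph{Accuracy.} Write $f=f_{v_i}$. Since the indicator of $E^{i,y}$ lies in the range of $\bigotimes_e\Pi'_{\alpha(e)}$, the number $g_i^z(y)$ is the mean of $(\bigotimes_e\Pi'_{\alpha(e)}\iota_{\alpha(e)})f$ on $E^{i,y}$. Thus $h_i=g_i^z$ at an active step. At a quiet step, the ranges of the two tensor projections are nested. Suppressing the class indices, we get
\begin{align*}
\Big\|\big(\textstyle\bigotimes_e\Pi'\iota\big)f-\big(\bigotimes_e\Pi\iota\big)f\Big\|_{L^2(\mu_{v_i})}^2
&=f^{\mathsf T}\Big(\bigotimes_e(A+B)-\bigotimes_eA\Big)f\\
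&\le\gamma^2f^{\mathsf T}\Big(\bigotimes_e(A+V)\Big)f\\
&\le\gamma^2(1+S\epsilon)^{k_{v_i}}\le\e\gamma^2 .
\end{align*}
For the first inequality, expand the product. Each remaining term contains at least one factor $B\preceq\gamma^2V$, and all factors are positive semidefinite. For the second, use that $A+V=G+\epsilon\,\mathrm{Id}$ is diagonal and $0\le f\le1$. The Cauchy--Schwarz inequality now gives the stated accuracy.

\emph{Counting.} An active step replaces each $V_\alpha$ by $V_\alpha-B_\alpha$. For some $\alpha$, the matrix $V_\alpha^{-1/2}B_\alpha V_\alpha^{-1/2}$ has an eigenvalue larger than $\gamma^2$. Hence $\prod_\alpha\det V_\alpha$ is multiplied by at most $1-\gamma^2$. Since $\epsilon\,\mathrm{Id}\preceq V_\alpha\preceq2\,\mathrm{Id}$ throughout, there are at most $CL/\gamma^2$ active steps.

At each active step, record its index and a table. The table lists, for each class, cell and state, the number of in-stubs in that cell whose owner has that state in $z$. The tables determine the inner products of the columns of $\iota_\alpha$ with a spanning set of $\K_\alpha$, and therefore determine $\Pi_\alpha\iota_\alpha$. So $h_i$ can be computed from this list and $y_1,\dots,y_{i-1}$, without further knowledge of $z$.

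Let $\mathcal H_\gamma$ contain the array computed in this way from each possible list, setting $h_i=0$ if the tables up to step $i$ are inconsistent. One entry of a list has at most $Nm(l+1)^{CD}$ possible values. Since $N\le l$ and $m\le D$, the bound on $|\mathcal H_\gamma|$ follows.
\end{proof}

\subsection{Concentration for independent targets}

\begin{lemma}\label{lem:chain}
With $U$, $N$ and $D$ as above, for every $u\ge1$,
\[
\Q\big(|\Xi_U|>C\sqrt N\,L^2(D+u)^2\big)\le CL\e^{-u}.
\]
\end{lemma}

\begin{proof}
For an array $h$, put
\[
\Delta_i(h)=h_i(y_i)-\sum_yp_i(y)h_i(y),\qquad M(h)=\sum_{i\in\mathcal J}\Delta_i(h).
\]
Write $g=g^{z^I}$. Telescoping over the steps of each node shows that $M(g)=\E_\Q[\Xi_U\mid y_1,\dots,y_I]$. Given the outputs, the summands of $\Xi_U$ are independent. Hoeffding's inequality therefore gives $|\Xi_U-M(g)|\le\sqrt{Nu}$ outside an event of probability $2\e^{-2u}$. The array $g$ is not predictable, so we bound $M(g)$ by chaining.

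Let $\gamma_j=2^{-j}$, and let $j_*\le CL$ be the least positive integer with $\gamma_{j_*}\le N^{-1/2}$. For $1\le j\le j_*$ we have $\gamma_j^2N\ge1/4$. Put
\[
W_j=\sum_{v\in U}\min\{1,\gamma_j^2/P_v\}.
\]
Since $\e^{\min\{1,x\}}\le1+2x$ for $x\ge0$, Lemma \ref{lem:post} gives $\E_\Q\e^{W_j}\le\exp(2\gamma_j^2ND)$. Outside an event of probability $j_*\e^{-u}$, we thus have
\begin{equation}\label{eq:W}
W_j\le4\gamma_j^2N(D+u)\qquad\text{for }1\le j\le j_* .
\end{equation}

For a predictable array $a$, let
\[
\Gamma(a)=\sum_{i\in\mathcal J}\Big(\Delta_i(a)^2+\E_\Q\big[\Delta_i(a)^2\mid y_1,\dots,y_{i-1}\big]\Big).
\]
The inequality $\e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$, implies, as in \cite{BT}, that $\E_\Q\exp(\lambda M(a)-\lambda^2\Gamma(a)/2)\le1$ for every $\lambda\in\R$. Hence, for all $V,K>0$,
\begin{equation}\label{eq:self}
\Q\big(|M(a)|>\sqrt{2VK},\ \Gamma(a)\le V\big)\le2\e^{-K}.
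\end{equation}

Choose $h^j\in\mathcal H_{\gamma_j}$ approximating $g$ as in Lemma \ref{lem:cover}. Put $h^0=0$ and $\mathcal H_{\gamma_0}=\{0\}$. The array $a=h^j-h^{j-1}$ satisfies
\[
|a_i(y)|\le\min\big\{1,6\gamma_j/\sqrt{P_i(y)}\big\}.
\]
Both $P_i(y_i)$ and $\sum_yP_i(y)$ are at least $P_{v_i}$. It follows that
\begin{equation}\label{eq:incr}
a_i(y_i)^2+\sum_yp_i(y)a_i(y)^2\le C\min\{1,\gamma_j^2/P_{v_i}\}.
\end{equation}
On the event \eqref{eq:W}, therefore, $\Gamma(a)\le CmW_j\le C\gamma_j^2N(D+u)^2$.

Apply \eqref{eq:self}, with this last bound as $V$, to every difference of an element of $\mathcal H_{\gamma_j}$ and an element of $\mathcal H_{\gamma_{j-1}}$. Take
\[
K=u+\log\big(|\mathcal H_{\gamma_j}|\,|\mathcal H_{\gamma_{j-1}}|\big)\le CL^2(D+u)/\gamma_j^2 .
\]
Outside a further event of probability $2j_*\e^{-u}$, we obtain
\[
|M(h^j-h^{j-1})|\le C\sqrt N\,L(D+u)^{3/2}\qquad\text{for }1\le j\le j_* .
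\]

Finally, \eqref{eq:incr} also holds for $a=g-h^{j_*}$ and $j=j_*$. As $|\mathcal J|\le Nm$, the Cauchy--Schwarz inequality and \eqref{eq:W} give
\[
|M(g-h^{j_*})|\le Cm\sqrt{NW_{j_*}}\le Cm\sqrt{N(D+u)} .
\]
Summing these bounds proves the lemma.
\end{proof}

\subsection{From independent targets to the configuration model}

The \emph{record} $\rho$ lists, for each node $v$ and each $e\in O_v$, the state of $\tau(e)$ just before every step of $v$ and after step $I$. It determines the outputs and every $\Xi_U$. Put
\[
\Lambda=\sum_v\sum_{e\in O_v}\frac{S^{2m_v}}{l_{\alpha(e)}}\ \ge1 .
\]

\begin{lemma}\label{lem:transfer}
Every event $\mathcal B$ determined by the record satisfies $\Pp(\mathcal B)^2\le\e^{CL\Lambda}\,\Q(\mathcal B)$.
\end{lemma}

\begin{proof}
Fix a record $\rho$ and compute from it the configurations $z^i$. For each out-stub $e$, let $C_e\subseteq\Omega_{\alpha(e)}$ consist of the in-stubs whose owners have the states recorded for $e$ at the corresponding steps. Put $r_e=|C_e|$. By induction on the steps, $\rho$ occurs exactly when $\pi(e)\in C_e$ for all $e$. Hence $\Q(\rho)=\prod_er_e/l_{\alpha(e)}$, and we may assume that every $r_e\ge1$.

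Br\`egman's theorem \cite{B} states that the permanent of a square zero-one matrix with positive row sums $r_e$ is at most $\prod_e(r_e!)^{1/r_e}$. Applied in each class, it gives
\[
\Pp(\rho)\le\frac{\prod_e(r_e!)^{1/r_e}}{\prod_\alpha l_\alpha!}.
\]
Using $r!\le\e\sqrt r\,(r/\e)^r$ and $l_\alpha!\ge(l_\alpha/\e)^{l_\alpha}$, we find
\[
\Big(\frac{\Pp(\rho)}{\Q(\rho)}\Big)^2\le\prod_e(\e^2r_e)^{1/r_e}\le\prod_vY_v,\qquad Y_v=\prod_{e\in O_v}\Big(1+\frac{CL}{r_e}\Big).
\]

Now work under $\Q$ and condition on the outputs. For $e\in O_v$, the number $r_e$ is the size of the cell containing $\pi(e)$ in a now fixed partition of $\Omega_{\alpha(e)}$ into at most $S^{m_v+1}$ cells. Thus $Y_v$ is a function of $\pi_v$, and
\[
\mu_v(Y_v)\le\prod_{e\in O_v}\Big(1+\frac{CLS^{m_v+1}}{l_{\alpha(e)}}\Big)=:1+\eta_v .
\]
The numbers $\eta_v$ are deterministic. Since $Y_v\ge1$, its mean on $E_v^I$ is at most $1+\eta_v/P_v$. Conditional independence and Lemma \ref{lem:post} yield
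\[
\E_\Q\Big(\frac{\Pp(\rho)}{\Q(\rho)}\Big)^2\le\prod_v(1+\eta_vS^{m_v})\le\prod_v(1+\eta_v)^{S^{m_v}}\le\e^{CL\Lambda}.
\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Conclusion of the proof}\label{app:end}

For a general $U$, let $U_m=\{v\in U:m_v=m\}$. Lemmas \ref{lem:chain} and \ref{lem:transfer} give, conditionally on the schedule,
\[
\Pp\big(|\Xi_{U_m}|>C\sqrt{|U_m|}\,L^2(S^m+u)^2\big)\le\big(CL\e^{CL\Lambda-u}\big)^{1/2},\qquad u\ge1 .
\]
Integrating this tail, the conditional mean of $|\Xi_{U_m}|$ is at most $C\sqrt{|U_m|}\,L^4(S^m+\Lambda)^2$.

We now average over the schedule. Each $m_v$ is Poisson with mean $t$, so $\E|U_m|\le|U|t^m/m!$. The variable $\Lambda$ is a sum, over classes, of weighted averages of the $S^{2m_v}$. Jensen's inequality thus gives $\E\Lambda^4\le C\e^{Ct}$. By the Cauchy--Schwarz inequality,
\[
\E|\Xi_U|\le C\e^{Ct}L^4\sqrt{|U|}\sum_{m\ge0}S^{2m}\sqrt{\frac{t^m}{m!}} .
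\]
Another application, with weights $2^{-m}$, bounds the last series by $\sqrt2\,\e^{S^4t}$. This proves Proposition \ref{prop:fresh}. \qed

\section{Proof of Theorem \ref{thm:maj}}\label{app:B}

Put $\theta=2\beta-2\in(0,1)$. The tail bound passes to $q$, so $\omega(r)\ge cr^\theta$ on $[0,1]$ and $x^+$ is defined. Set
\[
r_n=n^{-\kappa/4},\qquad \Gamma=r_n^{\theta-1},\qquad h=\Gamma^{-1/2},\qquad J=\lceil\Gamma^{1/4}\rceil .
\]
Let $H$ consist of $J$ nodes of largest weight. Their total weight is at most $\sqrt J\,\sigma_n=o(r_n)$. Let $\tilde w$ equal $w$ outside $H$ and zero on $H$, and put $\tilde\sigma=\|\tilde w\|_2$. For large $n$, $\tilde\sigma\ge1/(2\sqrt n)$. Below, ``with high probability'' means with probability tending to one.

\paragraph{A lower bound on the drift.}
Let $\bar b_n=\sum_vw_vb_{k_v}$ and $\tilde b_n=\sum_v\tilde w_vb_{k_v}$. For $x\in[r_n,1]$, apply \eqref{eq:bk} and the tail assumption with $k=\lceil x^{-2}\rceil\le n^\kappa$. Since $H$ has weight $o(r_n)$, this gives $\tilde b_n(x)\ge cx^\theta$. By concavity, $\tilde b_n(x)\ge c\Gamma x$ on $[0,r_n]$. Hence there is a constant $\eta>0$ such that, for large $n$,
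\[
\bar b_n(x)-x\ \ge\ \tilde b_n(x)-x\ \ge\ g(x):=c\min\{\Gamma x,x^\theta\},\qquad 0\le x\le\eta .
\]

We shall use the following comparison. Suppose that $X(s)>0$ and
\[
X(t)=X(s)+\int_s^tB(X(t'))\,\dd t'+\mathrm{err}(t),\qquad \mathrm{err}(t)\ge-X(s)/2,
\]
where $B\ge g$ on $[0,\eta]$. Until $X$ exceeds $\eta$, it dominates the solution of $\dot u=g(u)$ with $u(s)=X(s)/2$. Indeed, $Y(t)=X(s)/2+\int_s^tB(X(t'))\,\dd t'$ satisfies $Y\le X$. While $Y>0$, we have $\dot Y\ge g(X)\ge g(Y)$ almost everywhere. So $Y$ stays positive and dominates $u$.

Since $x_n(0)\to0$ in probability and the drift is bounded by $2$, Theorem \ref{thm:main} shows that $|x_n|<\eta$ on $[0,\eta/4]$ with high probability.

\paragraph{The initial vote.}
Put $\lambda=\tilde\sigma h^{1/4}$, so that $\lambda\ge1/n$ for large $n$. We claim that
\begin{equation}\label{eq:anti}
\Pp(|x_n(0)|\le\lambda)\to0 .
\end{equation}
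Suppose first that all weights in $H$ exceed $\lambda$, and condition on the signs outside $H$. The Littlewood--Offord inequality of Erd\H os \cite{E} says that a sum of $J$ independent uniform signs, with coefficients exceeding $\lambda$, lies in a given interval of length $2\lambda$ with probability at most $C/\sqrt J$.

Otherwise every $\tilde w_v\le\lambda$. Conditioning on the signs in $H$, the Berry--Esseen theorem bounds the probability in \eqref{eq:anti} by $C\lambda/\tilde\sigma=Ch^{1/4}$. This proves \eqref{eq:anti}. By symmetry, it suffices to consider the event $x_n(0)>\lambda$.

\paragraph{Amplification up to time $h$.}
Since $Jh\to0$, with high probability no node of $H$ updates before time $h$. Put $\tilde x=\sum_v\tilde w_vZ_v$. On that event, $x_n-\tilde x$ is constant on $[0,h]$. Equation \eqref{eq:res} for the weights $\tilde w$ then reads
\[
x_n(t)=x_n(0)+\int_0^t\big(\tilde b_n(x_n(s))-x_n(s)\big)\dd s+t\,x_n(0)-t\,\tilde x(0)+\tilde R(t),
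\]
where $\tilde R$ is the difference of the two coordinates of $R^{\tilde w}$. The term $t\,x_n(0)$ is nonnegative. Since $L=O(\log n)$ and $h$ is a negative power of $n$, Theorem \ref{thm:main} gives
\[
\E\Big(h|\tilde x(0)|+\sup_{t\le h}|\tilde R(t)|\Big)\le C\tilde\sigma\big(\sqrt h+hL^5\big)=o(\lambda).
\]
The comparison therefore applies on $[0,h]$ with high probability. The solution of $\dot u=g(u)$ from a point above $1/(2n)$ reaches $r_n$ within time $C\Gamma^{-1}\log n=o(h)$. Hence $x_n(h)\ge r_n$ with high probability.

\paragraph{The macroscopic trajectory.}
For the full weights, Theorem \ref{thm:main} gives $\sup_{t\le\eta/4}\|R^w(t)\|=O_\Pp(\sigma_nL^5)=o_\Pp(r_n)$. Apply the comparison again, from time $h$, with $B(x)=\bar b_n(x)-x$. Since $g(u)\ge cu^\theta$ for $u\ge r_n/2$, with high probability
\[
x_n(t)\ge c\,(t-h)^{1/(1-\theta)},\qquad h\le t\le\eta/4 .
\]

By Proposition \ref{prop:limit} and the oddness of $b$, every subsequential limit of $\operatorname{sgn}(x_n(0))\,x_n$ solves \eqref{eq:majode} from zero. The last inequality shows that it is positive on $(0,\eta/4]$. It is therefore $x^+$. The two signs of $x_n(0)$ are equally likely, which completes the proof. \qed

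\end{document}
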